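# A Minimax Optimal Alternative to Recursive Author Unmasking with Unknown Topic Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Author unmasking decides whether two texts share an author by repeatedly deleting their most discriminative words. Its premise is that one author's texts differ in only a few words. We determine how much text any method needs to test this premise in the Poisson word count model. Among $n$ words, $k$ unknown topic words may fill unknown and different fractions of the two texts, and $b$ further words may have arbitrary counts. We find the smallest detectable difference in style at every text length, up to absolute constants. For a fixed difference, the necessary and sufficient length has order $\sqrt{n(k+b+n^{1/3})}\big/\log\big(e+k/(b+n^{1/3})\big)$. The optimum is attained for all $k$ at once by held-out scores of kernel centroid rules, without deleting a word or retraining a classifier.

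## 1 Introduction

*Author unmasking* [1,2] is a standard method for deciding whether two texts were written by one person. A linear *Support Vector Machine* (SVM) is trained to tell the texts apart, the words with the largest weights are deleted, and the process is repeated. Texts by one author should differ only through a few words, reflecting topic or genre, so the accuracy should soon collapse. Texts by different authors should remain distinguishable.

Bedo, Sanderson and Kowalczyk [3] showed that most heavily regularised SVMs converge to a centroid classifier, whose weights are unaffected by the removal of other features. They found centroid unmasking about as accurate as the recursive version, and asked why so simple a rule can compete. Unmasking is also known to deteriorate on short texts [4,5]. Both observations lead to one problem. How much text does *any* method need to tell a difference confined to $k$ words from a deeper one, and does the best method need recursion? For $k=0$ this is closeness testing, solved in [6]. For general $k$ we know of no published bound better than the one obtained by learning both word distributions, which is linear in the vocabulary size.

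We solve this problem with matching upper and lower bounds. Nothing is assumed known about the author's word frequencies, the identity of the topic words, or their share of either text. The optimal procedure estimates how many words differ without trying to find them. Its main tool is an exact Fourier deconvolution of Poisson counts on the square root scale, valid for rare and frequent words alike.

Section 2 gives the model, the procedure and the proofs. Section 3 works out the required text lengths. Section 4 discusses earlier work and the limits of the results.

## 2 Theory

Let $p,q$ be probability vectors on a vocabulary of $n$ words. Each text has expected length $m$, and the counts of word $j$ in the two texts are $\mathrm{Poi}(mp_j)$ and $\mathrm{Poi}(mq_j)$, all independent. An adversary who sees both texts may then overwrite the counts of at most $b$ words. This allows for bursty words, which violate the Poisson law [7], and for deliberate editing [8]. The plain model is $b=0$.

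The centroid classifier of [3] has a balance parameter $B\in[-1,1]$. With $\theta=(1+B)/2$, its population weight vector is $\theta p-(1-\theta)q$. We define the *unmasking curve* as the weight left after deleting $k$ words, at the best balance:
$$U_k(p,q):=\min_{0\le\theta\le1}\ \min_{|D|\le k}\ \sum_{j\notin D}|\theta p_j-(1-\theta)q_j|\ \le 1. \tag{1}$$

We have $U_k=0$ exactly when $p$ and $q$ are mixtures of one common style distribution with topic distributions supported on a common set of at most $k$ words. The two mixing proportions are arbitrary. In general $U_k$ is within a factor 4 of the $\ell_1$ distance from $(p,q)$ to this model. (If $\theta\le\frac12$, replace $q$ by $\theta p/(1-\theta)$ outside $D$ and renormalise.)

The smallest detectable value of the curve will be of order $\varepsilon_*$, where
$$M:=\min(m,n),\qquad N:=b+\sqrt M,\qquad K:=k+N,\qquad \ell:=\log(e+k/N),$$
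$$\varepsilon_*^2:=\frac{K}{\ell m}+\frac{nK}{(\ell m)^2}. \tag{2}$$
The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants. Throughout, $n$ exceeds a sufficiently large absolute constant.

### 2.1 Centroid Based Unmasking without Deletion

For an integer $x\ge0$ define the rescaled Hermite polynomial
$$h_x(\omega):=\sum_{r=0}^x(-1)^r\,x(x-1)\cdots(x-r+1)\frac{\omega^{2r}}{(2r)!}.$$
The factorial moments of the Poisson law give
$$\mathbb E\,h_X(\omega)=\cos(\omega s)\qquad\text{for }X\sim\mathrm{Poi}(s^2). \tag{3}$$

Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Fix a smooth even characteristic function $g$ that is positive on $(-1,1)$ and zero elsewhere, such as the normalised self-convolution of a bump function. Let $W,W'$ be independent variables with characteristic function $g$. Their density $f$ is an even Schwartz function.

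For an integer $L\ge1$ put $\Omega=\sqrt L$, and represent a count $x$ by the signed measure with density
$$\kappa_x(u):=\frac1{2\pi}\int\chi(\omega/\Omega)\,h_x(\omega)\cos(\omega u)\,d\omega .$$
This density is even and has integral 1.

Split each text in two by assigning its tokens with fair coins. Without edits, this gives independent counts $X_j,X_j'\sim\mathrm{Poi}(s_j^2)$ and $Y_j,Y_j'\sim\mathrm{Poi}(t_j^2)$, where $s_j^2=mp_j/2$ and $t_j^2=mq_j/2$.

Write $\theta=\cos^2\phi$ with $\phi\in[0,\pi/2]$. Let $\mu_j$ be the image of $\kappa_{X_j}$ under $u\mapsto u\cos\phi$, minus the image of $\kappa_{Y_j}$ under $u\mapsto u\sin\phi$. Define $\mu_j'$ likewise from $X_j',Y_j'$. With $\psi_\tau(v):=\min(|v|,\tau)$ for $\tau>0$, we use the Mercer kernels
$$G(z,z'):=\frac{\int g(v)\cos(\Omega vz)\cos(\Omega vz')\,dv}{4\int g},$$
$$G_\tau(z,z'):=\frac\tau2-\frac12\,\mathbb E\,\psi_\tau\big((z+W/\Omega)^2-(z'+W'/\Omega)^2\big),$$
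and the scores
$$S(\phi):=\sum_j\iint G\,d\mu_j\,d\mu_j',\qquad T_\tau(\phi):=\sum_j\iint G_\tau\,d\mu_j\,d\mu_j'. \tag{4}$$
Their summands are denoted by $S_j$ and $T_{j,\tau}$.

In feature space, $(\mu_j)_j$ is the weight vector of a centroid rule trained on the first halves, with one training vector per class. Each score evaluates this rule on the second halves. As in [3], the contribution of a word does not depend on the other words.

Let $\Lambda=\Lambda_L:=e^{C_0L}$, with $C_0$ from Lemma 4 below. Let $\mathcal L:=\{L\ge1:\Lambda_L\le n^{1/20}\}$ and $\Xi:=n^{1/10}\sqrt{m+n}$. Our estimate of the depth of the difference between the texts is
$$\hat k:=\inf_\phi\ \max_{L\in\mathcal L}\ \max\Big\{S(\phi)-\Lambda^2N,\ \ \sup_{\tau>0}\frac{T_\tau(\phi)-\Xi}{\tau}-\Lambda b\Big\}. \tag{5}$$
It uses only the counts and $n,m,b$. The hypothesis $U_k=0$ is rejected when $\hat k>k$.

### 2.2 Auxiliary Results

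Expectations in this subsection refer to unedited counts. The first lemma shows that $\kappa_x$ is concentrated near $\pm\sqrt x$, with a bound independent of $x$.

**Lemma 1.** *For every integer $x\ge0$,*
$$\int\Big(1+\frac{|u^2-x|}{\sqrt{1+x}}\Big)|\kappa_x(u)|\,du\le e^{CL},\qquad \int|u|\,|\kappa_x(u)|\,du\le e^{CL}\sqrt{1+x}.$$

*Proof.* Write $h=h_x$ and $\varsigma=\sqrt{1+x}$. Comparing coefficients gives $h''+xh=\frac\omega2h'$. For $x\ge1$, the function $E=h^2+h'^2/x$ satisfies $E(0)=1$ and $E'=\omega h'^2/x\le\omega E$ on $\omega\ge0$. Hence $|h|$ and $|h'|/\varsigma$ are at most $e^{\omega^2/4}$. This also holds for $h_0=1$.

By the differential equation, the operator $\mathcal D=\varsigma^{-1}(d^2/d\omega^2+x)$ maps $\alpha h+\beta h'/\varsigma$ to $\tilde\alpha h+\tilde\beta h'/\varsigma$, where
$$\tilde\alpha=\frac{\alpha''}{\varsigma}-\frac{x}{\varsigma^2}\Big(2\beta'+\frac{\omega\beta}2\Big),\qquad
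\tilde\beta=2\alpha'+\frac{\omega\alpha}2+\frac{\beta''+\omega\beta'+(2+\omega^2)\beta/4}{\varsigma}.$$
Start from $\alpha=\chi(\omega/\Omega)$, $\beta=0$, and apply $\mathcal D$ at most twice. The coefficients are supported in $|\omega|\le2\Omega$ and bounded by a polynomial in $\Omega$, uniformly in $x$. The resulting functions therefore have $L^2$ norm at most $e^{CL}$.

Put $\zeta(u)=|u^2-x|/\varsigma$. Plancherel's theorem gives $\|(1+\zeta)^2\kappa_x\|_2\le e^{CL}$. Also $\|(1+\zeta)^{-1}\|_2\le C$, since $\zeta\ge\big||u|-\sqrt x\big|/\sqrt2$ for $x\ge1$ and $\zeta=u^2$ for $x=0$. Cauchy–Schwarz proves the first bound. The second follows from $|u|\le2\varsigma+\zeta$. □

For a given $\phi$ put $y_j=s_j\cos\phi$, $z_j=t_j\sin\phi$ and
$$\delta_j:=|y_j^2-z_j^2|=\frac m2|\theta p_j-(1-\theta)q_j|,\qquad \sigma_j^2:=\frac{y_j^2+z_j^2}{L}+\frac1{L^2},$$
$$H_j:=\min(1,\delta_j^2/\sigma_j^2),\qquad H(\phi):=\sum_jH_j .$$
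The next lemma explains the use of two scores: whenever $T_\tau$ is badly biased, $S$ has a large mean.

**Lemma 2.** *If $\delta_j=0$ then $\mathbb ES_j=\mathbb ET_{j,\tau}=0$. In general,*
$$cH_j\le\mathbb ES_j\le1,\qquad \mathbb ET_{j,\tau}\le\tau,\qquad |\mathbb ET_{j,\tau}-\min(\delta_j,\tau)|\lesssim\sigma_j\sqrt{H_j}.$$

*Proof.* We drop the index $j$ from $\mu,X,Y,y,z,\delta,\sigma$. For $|\omega|\le\Omega$, the Fourier transform of $\mu$ is
$$h_X(\omega\cos\phi)-h_Y(\omega\sin\phi), \tag{6}$$
whose mean is $\cos\omega y-\cos\omega z$ by (3).

*The score $S$.* Put $\alpha=\Omega|y-z|/2$ and $\beta=\Omega(y+z)/2\ge\alpha$. Independence of the halves gives
$$\mathbb ES_j=\frac{\int g(v)\sin^2(\alpha v)\sin^2(\beta v)\,dv}{\int g}.$$
This is at most 1 and vanishes if $\delta=0$. For small $c$ and every $a>0$, the set $\{v\in[0,\frac12]:|\sin av|<c\min(1,a)\}$ has measure at most $\frac18$. Thus $\mathbb ES_j\gtrsim\min(1,\alpha^2)\min(1,\beta^2)$. Since $\delta=4\alpha\beta/L$ and $\sigma^2\asymp(1+\beta^2)/L^2$, we also have
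$$H_j\asymp\min(1,\alpha^2)\min(1,\beta^2). \tag{7}$$

*The score $T_\tau$.* Convolving $\mathbb E\mu$ with the law of $W/\Omega$ gives a measure with Fourier transform $g(\omega/\Omega)(\cos\omega y-\cos\omega z)$. It is therefore the law of $\pm y+W/\Omega$ minus the law of $\pm z+W/\Omega$, with random signs. Set $Z_a=(\sqrt a+W/\Omega)^2$, define $Z_a'$ with $W'$, and let $\Gamma(a,a')=\mathbb E\psi_\tau(Z_a-Z'_{a'})\in[0,\tau]$. Then
$$\mathbb ET_{j,\tau}=\Gamma(y^2,z^2)-\tfrac12\Gamma(y^2,y^2)-\tfrac12\Gamma(z^2,z^2).$$
This is at most $\tau$ and vanishes if $\delta=0$. It is within $C\sigma$ of $\min(\delta,\tau)$, because $\mathbb E|Z_a-a|\lesssim\sqrt{a/L}+1/L$.

As $\sigma\sqrt{H_j}=\min(\sigma,\delta)$, it remains to prove $|\mathbb ET_{j,\tau}|\lesssim\delta$. It suffices that $a\mapsto\mathbb E\psi(Z_a)$ be $C$-Lipschitz for each 1-Lipschitz $\psi$. By scaling we may take $\Omega=1$, and we may assume $\psi(0)=0$. We need $|F'(v)|\lesssim v$ for $v\ge0$, where $F(v)=\int\psi(u^2)f(u-v)\,du$. For $v\ge1$ we have $|F'(v)|\le2\mathbb E|v+W|\lesssim v$. For $v\le1$, use that $F$ is even and $|F''(v)|\le\int u^2|f''(u-v)|\,du\lesssim1$. □

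For a function $\xi$ on an interval, let $\|\xi\|$ denote $\sup|\xi|$ plus its total variation.

**Lemma 3.** *For at most $n$ independent random continuous functions $\xi_j$ on an interval,*
$$\mathbb E\sup\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\lesssim\Big(\log n\sum_j\mathbb E\|\xi_j\|^2\Big)^{1/2}.$$

*Proof.* By symmetrisation it suffices to treat $\sum_j\pm\xi_j$ with independent random signs. Condition on the $\xi_j$ and let $v^2=\sum_j\|\xi_j\|^2$. Cut the interval into $n$ pieces, on each of which the variations sum to at most $\frac1n\sum_j\|\xi_j\|\le v$. Choose one point in each piece. By Hoeffding's inequality, the expected maximum over these points is $\lesssim v\sqrt{\log n}$. Now take expectations. □

The balance is unknown, so we need bounds that are uniform in $\phi$. A direct use of Lemma 3 for $S$ would lose a logarithmic factor in the final rate. Part (d) below avoids this.

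**Lemma 4.** *There is an absolute constant $C_0\ge2$ such that, with $\Lambda=e^{C_0L}$:*

*(a) Changing the counts of one word changes $S$ by at most $\Lambda$ and $T_\tau$ by at most $\Lambda\tau$.*

*(b) $\operatorname{Var}S(\phi)\le\Lambda^2M$ for each $\phi$.*

*(c) $\mathbb E\sup|T_\tau(\phi)-\mathbb ET_\tau(\phi)|\le\Lambda\sqrt{(m+n)\log n}$, where the supremum is over $\tau$ for fixed $\phi$, or over $\phi$ for fixed $\tau$.*

*(d) For every $r>0$, $\ \mathbb E\sup_{\phi:H(\phi)\le r}|S(\phi)-\mathbb ES(\phi)|\le\Lambda\big(\sqrt M+\sqrt{r\log n}\big)$.*

*Proof.* Part (a) follows from Lemma 1, since $|G|\le1$ and $|G_\tau|\le\tau$.

(b) Let $n_j=X_j+X_j'+Y_j+Y_j'$ and $R_j^2=s_j^2+t_j^2$. Then $\mathbb En_j=2R_j^2$ and $\sum_jR_j^2=m$. By (6), $S_j$ vanishes identically when $n_j=0$. Hence $\mathbb ES_j^2\le e^{CL}\min(1,R_j^2)$, and we sum over $j$.

(c) The summand $T_{j,\tau}$ is a combination of four terms with coefficients $\pm\frac12$. One of them is $\iint\mathbb E_{W,W'}\psi_\tau(P)\,\kappa_{X_j}(u)\kappa_{Y_j'}(u')\,du\,du'$, where
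$$P=(u\cos\phi+W/\Omega)^2-(u'\sin\phi+W'/\Omega)^2 .$$
Since $\int\kappa_x=1$, we may subtract inside the integral the deterministic function $\psi_\tau(P_0)$, with $P_0=s_j^2\cos^2\phi-t_j^2\sin^2\phi$. The difference $\psi_\tau(P)-\psi_\tau(P_0)$ is bounded in absolute value by
$$|u^2-s_j^2|+|u'^2-t_j^2|+2|uW|+2|u'W'|+W^2+W'^2. \tag{8}$$
It is piecewise linear in $\tau$, and piecewise a trigonometric polynomial of degree at most 2 in $\phi$. In either variable it has a bounded number of monotone pieces, so its norm $\|\cdot\|$ is at most a constant times (8).

By Lemma 1, the norm of the integrated difference is at most
$$e^{CL}\big(\sqrt{1+n_j}+|X_j-s_j^2|+|Y_j'-t_j^2|\big),$$
whose second moment is at most $e^{CL}(1+R_j^2)$. The other three terms are handled in the same way, with $P_0=0$ when a text is paired with itself. Lemma 3 gives (c).

(d) The kernel $G(z,z')$ is a constant multiple of $f(\Omega(z-z'))+f(\Omega(z+z'))$, and $f$ has finite variation and bounded derivative. The arguments of $f$ occurring in $S_j$ have at most two monotone pieces in $\phi$. Lemma 1, and the vanishing of $S_j$ when $n_j=0$, therefore give
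$$\|S_j\|\le e^{CL},\qquad \mathbb E\,(dS_j/d\phi)^2\le e^{CL}R_j^2 .$$

Let $J$ be the smallest interval containing the compact set $\{H\le r\}$, which we may assume nonempty. Call word $j$ *slow* if $R_j|J|\le1$ and *fast* otherwise. Bound the centred sum over slow words by its absolute value at one endpoint plus the integral of its absolute derivative. Its expected supremum on $J$ is then at most
$$e^{CL}\Big(\sqrt M+|J|\big(\textstyle\sum_{\text{slow}}R_j^2\big)^{1/2}\Big)\lesssim e^{CL}\sqrt M .$$

For a fast word, write $y_j-z_j=R_j\sin(\phi_j-\phi)$ with $\phi_j\in[0,\pi/2]$. At one endpoint of $J$ we have $|y_j-z_j|\ge R_j|J|/\pi>1/\pi$, and there $H_j\gtrsim1$ by (7). Both endpoints satisfy $H\le r$, so there are at most $Cr$ fast words. Lemma 3 bounds their contribution by $e^{CL}\sqrt{r\log n}$. □

### 2.3 Formal Results

The first theorem gives the guarantee for $\hat k$. The second shows that its rate cannot be improved.

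**Theorem 1.** *There is an absolute constant $A$ such that the following holds for all $p,q,m,k,b$ and every adversary. Put $k^+:=k+\lceil A\sqrt{b(k+b)}\rceil$, so that $k^+=k$ when $b=0$.*

*(i) If $U_k(p,q)=0$, then $\hat k\le k$ with probability at least $0.9$.*

*(ii) If $U_{k^+}(p,q)\ge A\varepsilon_*$, then $\hat k>k$ with probability at least $0.9$.*

*Proof.* We analyse the unedited scores. By Lemma 4(a), the edits move $S$ by at most $\Lambda b$ and $T_\tau$ by at most $\Lambda b\tau$.

(i) Choose $\phi$ at which at most $k$ of the $\delta_j$ are nonzero. By Lemma 2, $\mathbb ES\le k$ and $\mathbb ET_\tau\le k\tau$. By Lemma 4(b) and Chebyshev's inequality, $S\le k+\Lambda^2\sqrt M$ for all $L$, except with probability $\sum_L\Lambda_L^{-2}\le0.05$. By Lemma 4(c) and Markov's inequality, $T_\tau\le k\tau+\Xi$ for all $\tau$ and all $L\in\mathcal L$, except with probability $Cn^{-1/20}\log^{3/2}n\le0.05$. After the edits, every entry of the maximum in (5) is still at most $k$.

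(ii) Let $\Delta=\frac m2U_{k^+}$. Since $K/\ell^2\gtrsim N$, definition (2) gives
$$m^2\ge4\Delta^2\ge A^2K\Big(\frac m\ell+\frac n{\ell^2}\Big)\gtrsim A^2N(m+n). \tag{9}$$
For large $A$ this implies $m^2\ge n\sqrt M$. Hence $M\ge n^{2/3}$ and $N\ge n^{1/3}$, and (9) then gives $\Xi\le\Delta/16$.

Take the largest $L\in\mathcal L$ with $\Lambda_L^2\le\Lambda_1^2K/N$. Since $k<n$, we have $L\gtrsim\ell$. Therefore, for every $\phi$,
$$\Lambda^2N\lesssim K,\qquad \Lambda b\lesssim\sqrt{b(k+b)},\qquad \sum_j\sigma_j^2=\frac m{2L}+\frac n{L^2}\lesssim\frac{\Delta^2}{A^2K}. \tag{10}$$
We show that, with probability at least $0.9$, the maximum in (5) is at least $k+\frac14$ for all $\phi$ simultaneously.

*Case $H(\phi)\ge AK$.* Apply Lemma 4(d) and Markov's inequality on each set $\{r/2\le H\le r\}$, for $r=2AK,4AK,\dots$. Together with $\mathbb ES\ge cH$, this shows that $S\ge cH/2$ on all these sets, except with probability
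$$\lesssim\frac{\Lambda\sqrt M}{AK}+\Lambda\sqrt{\frac{\log n}{AK}}\lesssim A^{-1/2}.$$
Here we used (10), $\Lambda\le n^{1/20}$ and $K\ge n^{1/3}$. For large $A$ this probability is at most $0.05$. After the edits, the first entry in (5) is at least $cAK/2-CK\ge k+\frac14$.

*Case $H(\phi)<AK$.* By Lemma 2, Cauchy–Schwarz and (10),
$$\Big|\mathbb ET_\tau-\sum_j\min(\delta_j,\tau)\Big|\le C\Big(H\sum_j\sigma_j^2\Big)^{1/2}\le\frac\Delta8$$
for large $A$. Let $\mathcal T=\{2^{-i}\Delta:0\le i\le\lceil\log_2n\rceil\}$. By Lemma 4(c), with probability at least $0.95$ we have $|T_\tau-\mathbb ET_\tau|\le\Xi$ for all $\phi$ and all $\tau\in\mathcal T$.

At every $\phi$, the $\delta_j$ other than the $k^+$ largest sum to at least $\Delta$. Let $\tau_1$ be the smaller of $\Delta$ and the $(k^++1)$-th largest $\delta_j$. Then $\tau_1\ge\Delta/n$. The concave function $\tau\mapsto\sum_j\min(\delta_j,\tau)-k^+\tau$ vanishes at 0 and is at least $\Delta$ at $\tau_1$. It is therefore at least $\Delta/2$ at some $\tau\in\mathcal T\cap[\tau_1/2,\tau_1]$. After the edits, the second entry in (5) is at least
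$$k^+-2\Lambda b+\frac{\Delta/2-\Delta/8-2\Xi}{\tau}\ge k+\frac14,$$
by (10) and $\tau\le\Delta$. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $m>0$, $k\le n/4$, $b\le n$ and $\varepsilon=c_0\min(1,\varepsilon_*)$. Every test of $U_k=0$ against $U_{\lfloor n/4\rfloor}\ge\varepsilon$ errs with probability at least $1/3$ for some $p,q$ and some adversary.*

*Proof.* We construct two priors whose word counts are nearly indistinguishable. The constants $c_1,c_2$ below are small and are fixed before $c_0$. Implied constants do not depend on $c_0$.

Put $L=1$ if $k\le N$, and $L=\lceil\ell\rceil$ otherwise. In both cases $L\le2\ell$ and $Ke^{-L}\le N$. With $\gamma=e^{-6}$, set
$$\lambda=\frac{c_1m}n,\qquad \eta=\frac{18m\varepsilon}n,\qquad \sigma=c_2\sqrt{\frac\lambda L+\frac1{L^2}},\qquad \upsilon=\frac{2\eta^2}{\sigma^2},$$
$$R=\sqrt{\gamma L\max(\lambda,\gamma L)},\qquad I=[\max(0,\lambda-R),\ \lambda+R].$$
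By (2),
$$n\upsilon\lesssim c_0^2K. \tag{11}$$
Since $K\le3n$ and $\varepsilon\le c_0$, we may assume $\upsilon\le0.1$ and $\eta\le\min(\lambda,\sigma)$.

*Step 1: matching moments.* The inequalities of Markov and Bernstein [9] state that a polynomial $P$ of degree at most $L$ on $[x_0,x_1]$ satisfies
$$|P'(x)|\le\min\Big\{\frac{2L^2}{x_1-x_0},\ \frac L{\sqrt{(x-x_0)(x_1-x)}}\Big\}\sup|P| .$$
For small $c_2$ we have $\sigma\le R/2$, and these inequalities give
$$|P'(x)|\le\frac{\sup_I|P|}{4\sigma}\qquad\text{for }x\in I,\ |x-\lambda|\le\sigma. \tag{12}$$
There are three cases to check.

- If $\lambda\ge\gamma L$, then $\sigma\lesssim c_2R/L$ and the second entry of the minimum is at most $2L/R$.
- If $\lambda<\gamma L$ and $\lambda\le1/L$, then $\sigma\lesssim c_2/L$ and the first entry is $\lesssim L$.
- If $1/L<\lambda<\gamma L$, then $\sigma\lesssim c_2\sqrt{\lambda/L}\le c_2\lambda$ and the second entry is $\lesssim\sqrt{L/\lambda}$.

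Suppose now that $|P(x)|\le1+|x-\lambda|/\sigma$ on $I$, and let $Q(x)=(P(x)-P(\lambda))/(x-\lambda)$. Where $|x-\lambda|\ge\sigma$ we have $|Q|\le3/\sigma$. Elsewhere, (12) applied to $Q$ gives $|Q(x)|\le|Q(\lambda+\sigma)|+\frac12\sup_I|Q|$. Thus $\sup_I|Q|\le6/\sigma$.

Write $\mathbf 1_x$ for the unit mass at $x$, and let $\nu_*=\frac12(\mathbf 1_{\lambda+\eta}+\mathbf 1_{\lambda-\eta})-\mathbf 1_\lambda$. A second use of (12) gives
$$\Big|\int P\,d\nu_*\Big|=\frac\eta2\,|Q(\lambda+\eta)-Q(\lambda-\eta)|\le\upsilon .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ that has the same moments as $\nu_*$ up to order $L$ and satisfies
$$\int(1+|x-\lambda|/\sigma)\,d|\nu|\le\upsilon. \tag{13}$$
When $L=1$ we take $\nu=0$. The numbers $a_r=\int(x-\lambda)^r\,d(\nu_*-\nu)$ vanish for $r\le L$, and $|a_r|\le2\upsilon R^r$ for $r>L$.

*Step 2: one word.* The positive and negative parts $\nu_\pm$ have the same mass $w\le\upsilon$. Define the probability measures
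$$\pi_0=\frac{\mathbf 1_\lambda+\nu_+}{1+w},\qquad \pi_1=\frac{\frac12(\mathbf 1_{\lambda+\eta}+\mathbf 1_{\lambda-\eta})+\nu_-}{1+w}.$$
Let $\rho=\min(1,\lambda)/10$. Under prior $i\in\{0,1\}$, draw two intensities $(x,y)$ as follows. With probability $\rho$, set $x=y=\lambda+E$, where $E$ is standard exponential. Otherwise set $y=\lambda$ and draw $x$ from $\pi_i$.

Let $\mathsf P_i$ be the law of the resulting pair of Poisson counts. We claim that
$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\lesssim\upsilon e^{-L},\qquad \chi^2(\mathsf P_1\|\mathsf P_0)\lesssim\upsilon^2e^{-2L}/\rho. \tag{14}$$
We have $\mathsf P_1-\mathsf P_0=\frac{1-\rho}{1+w}\,F\otimes\mathrm{Poi}_\lambda$, where $F=\int\mathrm{Poi}_x\,d(\nu_*-\nu)(x)$.

*Case $\lambda\ge\gamma L$.* The identity $\sum_i\mathrm{Poi}_x(i)\mathrm{Poi}_{x'}(i)/\mathrm{Poi}_\lambda(i)=e^{(x-\lambda)(x'-\lambda)/\lambda}$ gives
$$\sum_i\frac{F(i)^2}{\mathrm{Poi}_\lambda(i)}=\sum_{r>L}\frac{a_r^2}{\lambda^rr!}\le4\upsilon^2\sum_{r>L}(e\gamma)^r\lesssim\upsilon^2e^{-2L}.$$
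Since $\mathsf P_0\ge\frac12\mathrm{Poi}_\lambda\otimes\mathrm{Poi}_\lambda$, both bounds in (14) follow.

*Case $\lambda<\gamma L$.* Taylor expansion gives $F=\sum_{r>L}a_r\nabla^r\mathrm{Poi}_\lambda/r!$, where $\nabla\xi(i)=\xi(i-1)-\xi(i)$. In the norm $\sum_i2^i|\xi(i)|$, the operator $\nabla$ has norm at most 3 and $\mathrm{Poi}_\lambda$ has norm $e^\lambda$. Hence
$$\sum_{i,i'}2^{i+i'}|\mathsf P_1-\mathsf P_0|(i,i')\le2\upsilon e^{2\lambda}\sum_{r>L}(3e\gamma)^r\lesssim\upsilon e^{-2L}.$$
The exponential component gives
$$\mathsf P_0(i,i')\ge\rho e^{-2\lambda}\int_0^\infty\frac{e^{-3v}v^{i+i'}}{i!\,i'!}\,dv\ge\frac\rho3e^{-2\lambda}4^{-(i+i')}.$$
These two estimates imply (14), since $\lambda\le L$.

*Step 3: the texts.* Draw $(x_j,y_j)$ independently for $j<n$. Put $p_j=x_j/m$ and $q_j=y_j/m$, and give the remaining mass to word $n$. Call a quantity *negligible* if our choice of constants makes it smaller than $0.01$.

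By (13), each intensity has mean at most $5\lambda$. Thus $\sum x_j$ and $\sum y_j$ are both at most $m/2$, except with negligible probability at most $20c_1$. On the exceptional event define $p,q$ arbitrarily.

Word $n$ carries negligible information. Its count in the first text is $\mathrm{Poi}(m-\sum x_j)$. Replace $\sum x_j$ here by the observed total count of the other words, truncating the mean at zero. Since $\mathrm{TV}(\mathrm{Poi}_a,\mathrm{Poi}_{a'})\le|\sqrt a-\sqrt{a'}|$, this changes the joint law by at most $\sqrt{10c_1}$. Do the same for the second text. We may thus assume that the first $n-1$ pairs of counts have law $\mathsf P_i^{\otimes(n-1)}$, and that the last pair is generated from them by a rule independent of $i$.

Under prior 0, if $k\le N$ then $\nu=0$ and $p=q$. If $k>N$, then by (11) the expected number of $j<n$ with $x_j\ne y_j$ is $\lesssim c_0^2k$. Except with negligible probability, this number is at most $k/2$. If it is zero then $p=q$. Otherwise $k\ge2$, and we can delete word $n$ as well. In all these cases $U_k=0$.

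Under prior 1, except with negligible probability, each of the pairs $(\lambda\pm\eta,\lambda)$ occurs at least $n/3$ times. At least $n/12$ of each kind survive any deletion of at most $n/4$ words. For every $\theta$,
$$\sum_\pm|\theta(\lambda\pm\eta)-(1-\theta)\lambda|\ge2\eta\max(\theta,|2\theta-1|)\ge\frac{2\eta}3 .$$
Hence $U_{\lfloor n/4\rfloor}\ge n\eta/(18m)=\varepsilon$.

*Step 4: indistinguishability.* By (11), $n\upsilon e^{-L}\lesssim c_0^2N$.

If $b<\sqrt M$, no edits are needed. Since $n\rho\gtrsim M$, (14) gives $n\chi^2(\mathsf P_1\|\mathsf P_0)\lesssim c_0^4N^2/M\lesssim c_0^4$. The two product laws are therefore at negligible total variation distance.

If $b\ge\sqrt M$, couple $\mathsf P_1$ maximally to $\mathsf P_0$, word by word. By (14), the expected number of disagreements is $\lesssim c_0^2b$. Except with negligible probability there are at most $b/2$. Under prior 1 the adversary overwrites them with their coupled values. If there is at least one, then $b\ge2$ and the adversary also regenerates word $n$. The edited law is at negligible distance from the unedited law under prior 0.

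In either case the negligible terms sum to less than $1/3$, so no test has both error probabilities below $1/3$. □

Since $U_k$ is nonincreasing in $k$, the two theorems match whenever $k^+\le n/4$. For $b=0$ there is no gap in the number of deleted words. The optimal separation for testing $U_k=0$ against $U_k\ge\varepsilon$ then has order $\min(1,\varepsilon_*)$, for every $m$ and every $k\le n/4$.

## 3 Consequences for Authorship Verification

We now fix the difference in style and solve for the text length.

**Corollary 1.** *Fix $0<\varepsilon\le c_0$ and suppose $k^+\le n/4$. Up to factors depending only on $\varepsilon$, the expected length that is necessary and sufficient to test $U_k=0$ against $U_{k^+}\ge\varepsilon$ is*
$$m_0=\frac{\sqrt{n(k+b+n^{1/3})}}{\log\big(e+k/(b+n^{1/3})\big)}.$$

*Proof.* Put $N_0=b+n^{1/3}$ and $K_0=k+N_0\lesssim n$. At $m=m_0$ we have $N_0\lesssim N\lesssim N_0^{3/4}K_0^{1/4}$. Hence $K\asymp K_0$, $\ell\asymp\log(e+k/N_0)$ and $\varepsilon_*\asymp1$. Multiplying $m$ by $t$ changes $K$ by a factor of at most $\max(t,1/t)^{1/2}$, and $\ell$ by a factor of at most $1+|\log t|$. So $\varepsilon_*\to0$ as $t\to\infty$ and $\varepsilon_*\to\infty$ as $t\to0$, uniformly in $n,k,b$. Now apply Theorems 1 and 2. □

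**Table 1.** Optimal text length for a fixed difference in style

| Regime | Order of length |
|---|---|
| $k+b\le n^{1/3}$ | $n^{2/3}$ |
| $b=0$, $k=n^a$ with fixed $a\in(1/3,1)$ | $\sqrt{nk}/\log n$ |
| $b=0$, $k\asymp n$ | $n/\log n$ |
| $b\ge\max(k,n^{1/3})$ | $\sqrt{nb}$ |

The first row of Table 1 has the same order as testing $p=q$. Thus up to $n^{1/3}$ topic words cost only a constant factor, although their identity and their share of each text are unknown. Beyond that point, the required length grows roughly as the square root of their number.

The logarithmic saving relies on most topic words obeying the Poisson law. It disappears when $b\gtrsim k$. In that regime the proof of Theorem 1 goes through with $L=1$, so the coarsest of our scores are already optimal.

## 4 Discussion and Conclusions

Theorem 2 applies to every procedure based on the texts, since the order of the tokens carries no further information in this model. In particular it applies to SVM based unmasking with any regularisation constant, deletion schedule and secondary classifier. Theorem 1 attains the same rate with scores that treat each word separately. This gives one answer, for unmasking, to the question raised in [3]: in the minimax sense, recursion and convex optimisation can gain at most a constant factor over suitable centroid scores.

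The closest earlier work is by Carpentier and Verzelen [10]. They found the optimal Euclidean separation for testing the sparsity of a Gaussian mean vector, including a logarithmic saving like ours. From them we borrow the use of a lower confidence bound for sparsity and, following Jin [11], the counting of nonzero coordinates by cosine statistics. In our problem each coordinate has its own unknown baseline and variance, most counts may be zero, and the two samples agree only up to an unknown factor. Lemmas 1, 2 and 4 deal with these difficulties.

Identity (3) is a form of the classical Hermite generating function. The measure $\kappa_x$ is an analogue of a deconvolution kernel [12], and the scores (4) are sums of maximum mean discrepancy statistics [13]. The lower bound combines moment matching [14,15] with a shared background of more frequent words, as used for closeness testing [6].

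Tolerant testing [16,17] and distance estimation [18] measure the total size of $p-q$. They do not resolve the present problem, since a few topic words can make $\|p-q\|_1$ almost maximal. Testing with an unknown mixing proportion was studied in [19], chiefly for a contaminating distribution that is known or can be sampled. Sparse differences between word frequency tables were used for authorship attribution in [20], where they are the signal to be detected rather than the null hypothesis. To our knowledge, the rate (2) is new for $k>0$.

The results have three limitations. They assume independent Poisson counts outside the $b$ exceptional words. For $b>0$ we have not determined the smallest possible enlargement $k^+-k$. Finally, optimality is proved for the scores (4), not for the linear centroid of [3], and the constants have been neither optimised nor evaluated on real texts.
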